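# Sampling Multiple Nodes in Large Networks: Exact Uniformity at Optimal Query Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to draw $N$ independent uniform nodes from an $n$-node network that can only be crawled. The SampLayer algorithm of Ben-Eliezer, Eden, Oren and Fotakis avoids long random walks by learning a core and jumping from it into the periphery. Its samples are nearly uniform, given an accurate estimate of the periphery's size and a baseline for how easily peripheral nodes are reached. We give a sampler that needs no size estimate and is *exactly* uniform whenever the baseline is valid. With no assumption on the number of edges between core and periphery, it makes $O(NT+(N^2Tn)^{1/3})$ expected queries, where $T$ is the per-sample cost of reaching and searching the periphery. We prove that this bound, capped at $n$, is optimal in all three parameters up to a constant factor. The lower bound covers every algorithm, even one that is allowed 1% error.

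## 1 Introduction

Many measurements of a large network begin with a uniform sample of its nodes. When the network is accessible only through an interface that lists neighbors, obtaining this sample can be the dominant cost. Random walks are the usual tool, but they pay for mixing again with every sample [2, 3]. Ben-Eliezer, Eden, Oren and Fotakis [1] proposed to learn a layered decomposition of the network once and then sample from its layers. We strengthen their main theorem and determine the query complexity of sampling from such a decomposition.

**Problem formulation.** The input is a connected simple graph $G$ on $n$ nodes, together with a seed node. Querying a node returns the set of its neighbors. An algorithm may query or output only nodes that it has seen, and it must output $N$ independent uniform nodes. Only queries are counted.

As in [1], we start from a set $L_0$ of nodes that have already been queried and that includes the seed. Let $L_1$ be the set of their neighbors outside $L_0$. The *core* $K=L_0\cup L_1$ is thus known, and the remaining nodes form the *periphery* $L_{\ge2}$. The peripheral nodes adjacent to $L_1$ form $L_2$. By *components* we mean those of the graph induced on $L_{\ge2}$ after deleting the edges inside $L_2$.

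A node $u\in L_1$ has $d^-(u)$ neighbors in $L_0$ and $d^+(u)$ neighbors in $L_2$. The first number is known, while learning the second takes a query. Put $M=\sum_{u\in L_1}d^-(u)$. A *bridge* is an edge $b=(u,v)$ with $u\in L_1$ and $v\in L_2$, and its weight is
$$r(b)=d^-(u)/d^+(u).$$
For a component $C$ and a function $f$ on bridges, $f(C)$ is the sum of $f$ over the bridges that enter $C$. Taking a uniform $L_0$–$L_1$ edge and then a uniform bridge from its endpoint leads to $C$ with probability $r(C)/M$. The *reachability* of $C$, and of each node in it, is $rs(C)=r(C)/|C|$.

The algorithm is given a *baseline* $\rho>0$, called $rs_0$ in [1]. Let $\Gamma$ consist of the core and all nodes of reachability at least $\rho$, and put $\varepsilon=1-|\Gamma|/n$. The baseline is *valid* if $\varepsilon=0$.

**Layered sampling and its limitations.** SampLayer chooses a layer according to the estimated layer sizes. To sample from the periphery, it reaches a component, searches it, computes its reachability, and corrects the bias by rejection. The main theorem of [1] (Theorem 3.1 there, with the formal version in its appendix) is the following. If $|L_{\ge2}|$ is known within a factor $1\pm\delta$, and a fraction $\varepsilon_0$ of the periphery lies below the baseline, then each sample is within
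$$\varepsilon_0+\delta+O((\varepsilon_0+\delta)^2)$$
of uniform in total variation. The error $\delta$ persists even with a valid baseline, and the preprocessing that controls it uses a number of samples growing as $\delta^{-2}$.

Part of the subsequent cost comes from getting to the components. A breadth-first search of $C$ takes $s(C)$ queries, where $s(C)$ counts the peripheral nodes in or adjacent to $C$. We define the *reaching cost* as
$$T(G)=1+\frac{M+\sum_C r(C)\,s(C)}{\rho\,|\Gamma|}.$$
This is essentially what rejection sampling would pay per sample if reachabilities were free. SampLayer pays more, because it queries the $L_1$-endpoint of every bridge into each component that it reaches. For example, suppose $L_0$ is the seed and $L_1,L_2$ are the two sides of a balanced complete bipartite graph. Then $T(G)\le2$ for $\rho=1$, yet computing one reachability in this way takes $\Omega(n)$ queries.

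### 1.1 Our Contribution

Both limitations come from the correction of bias, which leads to our question:

> *Can the bias of layered sampling be removed exactly, and how many queries does this require?*

**Exact uniformity.** Our sampler has total variation error at most $\varepsilon\le\varepsilon_0$, with no hypothesis on a size estimate (Theorem 3.3). For a valid baseline, its outputs are independent and exactly uniform.

**Fewer queries.** One setting of the sampler meets the per-sample bound of [1] without the size estimation phase. Another makes
$$O\big(NT+(N^2Tn)^{1/3}\big)$$
expected queries when $T(G)\le T$ and $\varepsilon\le1/2$, however many bridges there are (Theorem 3.4). For bounded $T$, one exact sample costs $O(n^{1/3})$ queries, and the amortized cost of $N\le n$ samples is $O((n/N)^{1/3})$.

**A matching lower bound.** No algorithm does better, whether or not it uses the layers (Theorem 2.1). For $N\le n$, $T\ge4$ and a valid baseline, the worst-case query complexity is therefore
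$$\Theta\Big(\min\big\{n,\;NT+(N^2Tn)^{1/3}\big\}\Big).$$
This is the complexity of both exact sampling and sampling with 1% error.

As in the main theorem of [1], the baseline is an input. Some hypothesis of this kind is needed, since one unqueried node of $L_1$ could lead to half of the network.

### 1.2 Related Work

The closest work is [1], from which we take the layers, the components and the reachability scores. We know of no later improvement of its guarantees. Its lower bound of $\Omega(N\,t_{\rm mix})$ applies to random-walk samplers. Chierichetti et al. [2] sample one node with $O(t_{\rm mix}d_{\rm avg})$ queries at constant error, and Chierichetti and Haddadan [3] prove a matching worst-case lower bound. The constructions in [1, 3] hide small subgraphs behind rare edges, as does the easy case of our lower bound. The harder case uses the switching method (see, e.g., [13]).

Eden, Mossel and Rubinfeld [4] and Tětek and Thorup [5] established a square-root amortization law for sampling many edges. Exact edge samplers appear in [5, 6]. These works assume access to uniform nodes, which is what we must produce. Our scouts adapt the idea, used in [4], of estimating large degrees from a random set of nodes.

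When components are single nodes, our problem resembles sampling from a union of sets [7, 8]. The difference is that the size of each set costs a query. Bar-Yossef and Gurevich [9] study bias correction with approximate weights in the related setting of search engines.

Our procedure Race is a version of the Bernoulli race [10] and the two-coin algorithm [11], with proposal weights that change during the run. Our procedure Invert follows the design of Huber's Bernoulli factory [12]. We prove all the properties of these procedures that we use.

## 2 Lower Bound for All Algorithms

Call an algorithm *$\eta$-accurate* if its outputs can be coupled with $N$ independent uniform nodes so that, in expectation, the two sequences differ in at most $\eta N$ positions. This holds if the joint distribution is $\eta$-close to uniform. It also holds if each sample is $\eta$-close to uniform given the earlier ones.

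**Theorem 2.1.** *For all sufficiently large $n$, all $1\le N\le n$ and all $T\ge4$, there are a baseline $\rho$ and a family of $n$-node networks with the following properties. In each network, $L_0$ is the seed, $\rho$ is valid and $T(G)\le T$. Any algorithm that is $\frac1{100}$-accurate on the whole family makes*
$$\Omega\Big(\min\big\{n,\;NT+(N^2Tn)^{1/3}\big\}\Big)$$
*expected queries on some member, even if it knows $n$, $T$ and $\rho$.*

The hard networks contain two kinds of components, which must be sampled equally often. One kind has a single heavy bridge and the other has two. These bridges are hidden among many light ones, so it is expensive to tell the kinds apart. Entering through the light bridges is also expensive, because they mostly lead to decoys. The proof is in Appendix A.1.

## 3 Algorithm

Suppose first that $d^+(u)\le D$ for all $u$. Then each bridge weight lies between the known values $d^-(u)/D$ and $d^-(u)$. Fix a parameter $k$ and consider a component $C$.

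If the lower bounds add up to at least $\rho|C|/k$, we can use only this known part of the weight, at the price of $k$ times as many attempts. Otherwise, the upper bounds add up to at most $(D/k)\rho|C|$. In that case about $D/k$ random bridges suffice to correct the bias.

To handle larger degrees, we query about $n/D$ random peripheral nodes as we meet them. The resulting cost is $NTk+ND/k+n/D$. The main difficulty is to remain exact while the information about the weights is noisy and changing.

### 3.1 Algorithm Description

The algorithm takes $\rho$ and two real parameters $k,D\ge1$. It runs with *scouts* either on or off. Answers are cached, so no node is queried twice.

**Scouts.** When scouts are on, each node of $L_2$ is a scout independently with probability $1/D$. Its coin is tossed when first needed. Let $S$ be the set of scouts, with $S=\emptyset$ when they are off.

All scouts start out inactive. To *probe* $u\in L_1$ means to query $u$, and then to activate and query all inactive scouts adjacent to it. Only probes activate scouts, and activation is permanent. A probe is *idle* if it activates none.

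The number $\sigma(u)$ of active scouts adjacent to $u$ is known without querying $u$. Since $\sigma(u)\le d^+(u)$, each bridge $b=(u,v)$ has a known upper bound on its weight:
$$a(b)=\frac{d^-(u)}{\max\{1,\sigma(u)\}}\;\ge\;r(b).$$
For $\lambda>0$, put $h_\lambda(b)=\min\{r(b),\lambda a(b)\}$. Both $a$ and $h_\lambda$ can only decrease over time. We write $a^*$ and $h^*_\lambda$ for their values when all of $S$ is active.

**Sampling phase.** Put $\theta=\rho/(16k)$ and $Z=\theta|K|+M$. To obtain a sample, repeat Trial until it outputs a node.

> **Trial**
> 1. With probability $\theta|K|/Z$, output a uniform core node and stop.
> 2. Choose $u\in L_1$ with probability $d^-(u)/M$ and query it, without probing. Fail if $d^+(u)=0$. Otherwise choose a uniform bridge $b=(u,v)$ and search the component $C$ of $v$.
> 3. Run Race$(C,\kappa,1/D)$ with $\kappa=\rho|C|/(8k)$. Fail if it returns *hit*.
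> 4. Toss a fair coin.
>    - On heads, accept with probability $h_{1/D}(b)/r(b)$, using the current value of $a(b)$.
>    - On tails, run Invert$(C)$ with probability $1/k$, and accept only if it is run and returns *true*.
> 5. If accepted, output a uniform node of $C$. Otherwise fail.

> **Race$(C,\kappa,\lambda)$.** Repeat the following round.
> 1. With probability $\kappa/(\kappa+\lambda a(C))$, return *timeout*.
> 2. Choose a bridge $b'=(u',v')$ into $C$ with probability $a(b')/a(C)$. Record $x=\lambda a(b')$.
> 3. Probe $u'$. With probability $\min\{1,r(b')/x\}$, return *hit*.

> **Invert$(C)$.** For $j=0,1,2,\dots$:
> 1. Put $\kappa_j=\rho|C|\cdot8^{-1/2^j}$. Repeat Race$(C,\kappa_j,1)$ until the numbers of timeouts and hits in this phase differ by $2^j$.
> 2. If timeouts lead, return *true*. Otherwise, return *false* with probability $7/8$.

The following lemmas hold conditionally on $S$ and on any history before the call. They are proved in Appendix A.2.

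**Lemma 3.1.** *Race$(C,\kappa,\lambda)$ ends almost surely and satisfies the following.*

- *(a) $\mathbb E[\mathbf 1_{\rm timeout}\,h_\lambda(C)]=\kappa\Pr[\mathrm{hit}]$, where $h_\lambda$ is evaluated when the race ends.*
- *(b) $\Pr[\mathrm{timeout}]\le\kappa/h^*_\lambda(C)$. If $\lambda=1$, then $\Pr[\mathrm{timeout}]=\kappa/(\kappa+r(C))$.*
- *(c) The expected number of idle probes is at most $\lambda a^*(C)/h^*_\lambda(C)$.*

**Lemma 3.2.** *Invert$(C)$ runs at most two races in expectation. It returns true with probability at most $\rho|C|/(8r(C))$, with equality if $rs(C)\ge\rho$.*

### 3.2 Exact Uniformity

We can now state our main theorem. Its proof is in Appendix A.2.

**Theorem 3.3.** *Fix any network, any $L_0$, any $\rho>0$ and any $k,D\ge1$, with scouts on or off. Conditionally on $S$ and the past, a trial outputs each node of $\Gamma$ with probability exactly $\theta/Z$, and each other node with probability at most $\theta/Z$. Consequently:*

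1. *If the baseline is valid, the samples are independent and exactly uniform.*
2. *In general, each sample is $\varepsilon$-close to uniform in total variation, conditionally on all earlier samples. No node has conditional probability above $1/((1-\varepsilon)n)$.*

The parameters $k$ and $D$ do not enter these guarantees. With scouts off, trials share no state that affects their outcomes, so the samples are independent and identically distributed for every baseline.

### 3.3 Query Complexity

The bound of [1, Theorem 3.2] is $O(c(1/\alpha+wd))$ queries per sample, under the following assumptions.

- **Reachabilities.** All of them lie in $[\rho,c\rho]$.
- **Entry points.** An attempt reaches the periphery with probability $\alpha=\sum_Cr(C)/M$.
- **Component sizes.** The reached component has mean size $w=\sum_Cr(C)|C|/(\alpha M)$.
- **Degrees.** At most $d|C|$ edges leave any component $C$, where $d\ge1$.

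The first assumption gives $\Gamma=V(G)$ and $\alpha M\le c\rho n$. If $L_2$ spans no edges, or has bounded internal degree, then $s(C)=O(|C|)$, and the first three assumptions give $T(G)=O(c(1/\alpha+w))$. With all four assumptions, $T(G)=O(c(1/\alpha+wd))$ always holds. Thus edges inside $L_2$ are charged to $T(G)$, while the number of bridges is not. Parts (b) and (c) below use none of the four assumptions.

**Theorem 3.4.** *Suppose $\varepsilon\le1/2$ and $T(G)\le T$. The expected number of queries for $N$ samples is bounded as follows.*

- *(a) With scouts off and $k=D=1$, it is $O(Nc(1/\alpha+wd))$ under the four assumptions above.*
- *(b) With scouts on, it is $O(NTk+ND/k+n/D)$. For $D=\max\{1,(n/N)^{2/3}T^{-1/3}\}$ and $k=\max\{1,\sqrt{D/T}\}$, this is*
$$O\big(NT+(N^2Tn)^{1/3}\big).$$
- *(c) With scouts off, $D\ge\max_ud^+(u)$ and $k=\max\{1,\sqrt{D/T}\}$, it is $O(N(T+\sqrt{TD}))$.*

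The proof uses the ratio
$$\Phi_C=\frac{a^*(C)}{D\,h^*_{1/D}(C)},$$
which depends on the algorithm's randomness only through $S$. The next lemma, proved in Appendix A.2, lets us avoid a union bound over $L_1$ and the logarithmic factor that would come with it.

**Lemma 3.5.** *With scouts on, $\mathbb E\,\Phi_C\le7$ for every component $C$.*

*Proof of Theorem 3.4.* Condition on $S$. By Theorem 3.3, the expected number of trials is at most $NZ/(\theta|\Gamma|)$. Each trial reaches Step 2 with probability $M/Z$, and enters $C$ with probability $r(C)/Z$. Every bound on the expected cost of a trial below holds given any history, so it may be multiplied by the expected number of trials.

For (a), a trial that enters $C$ queries only nodes in or adjacent to $C$, and there are at most $(1+d)|C|$ of these. The expected total is at most
$$\frac{16N}{\rho n}\big(M+(1+d)\alpha Mw\big)=O\big(Nc(1/\alpha+wd)\big).$$

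For (b) and (c), note that non-idle probes and scout activations cost at most $2|S|$ queries over the whole run. Consider a trial that enters $C$. By Lemma 3.1(c), Step 3 makes at most $\Phi_C$ idle probes in expectation. By Lemma 3.1(b), Invert is called with probability at most $\kappa/(2k\,h^*_{1/D}(C))$.

Since $h_1^*=r$, Lemmas 3.1(c) and 3.2 show that such a call makes at most $2a^*(C)/r(C)$ idle probes in expectation. Its contribution is therefore at most
$$\frac{\kappa\,a^*(C)}{k\,h^*_{1/D}(C)\,r(C)}=\Phi_C\,\frac{\rho|C|D}{8k^2\,r(C)}.$$
Given $S$, the expected total number of queries is thus at most
$$2|S|+\frac{16kN}{\rho|\Gamma|}\Big(M+\sum_Cr(C)\big(s(C)+\Phi_C\big)+\frac{\rho D}{8k^2}\sum_C|C|\,\Phi_C\Big).$$

For (b), average over $S$ using Lemma 3.5. As $s(C)\ge1$ and $|\Gamma|\ge n/2$, the result is at most
$$2n/D+128\,NTk+28\,ND/k.$$
The stated choice of $k$ makes this $O(NT+N\sqrt{TD}+n/D)$, and the stated choice of $D$ completes the bound.

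For (c), we have $S=\emptyset$ and $a^*(b)/D\le r(b)$ for all $b$. Hence $\Phi_C=1$, and the same calculation applies without the term $n/D$. ∎

**Choosing the parameters.** The optimal tuning in (b) uses $n/N$ and $T$ only up to constant factors, and mistuning never affects the guarantees of Theorem 3.3. For bounded $T$, no such information is needed. The known quantity $\bar n=|K|+M/\rho$ satisfies $n/2\le|\Gamma|\le\bar n\le Tn$. So $k=\max\{1,(\bar n/N)^{1/3}\}$ and $D=k^2$ give the optimal $O(N^{2/3}n^{1/3})$ queries for $N\le n$.

## 4 Conclusions and Open Questions

Layered sampling can be made exact without estimating the size of the network, and its worst-case cost is determined up to a constant factor by $n$, $N$ and the reaching cost. Our results are theoretical. We have not run experiments or optimized constants, so the practical comparison with SampLayer remains open.

Two theoretical questions also remain. Our bounds charge edges inside $L_2$ to the reaching cost, and it would be interesting to know how much of that cost can be amortized. We also take $L_0$ as given, and we do not know how to choose it with a provable guarantee on $T(G)$.

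## A Appendices

### A.1 Proofs for Section 2

We prove Theorem 2.1. Put
$$m=\lfloor(n-1)/8\rfloor,\qquad t=\lfloor T/4\rfloor,\qquad k=\lfloor(tm/N)^{1/3}\rfloor.$$
We will fix a small absolute constant $\gamma>0$, and then a large absolute constant $k_0\ge2/\gamma$. Constants hidden by $O(\cdot)$ in the claims below depend on neither. We may assume that no query is repeated.

**Case 1: $k<k_0t$.** Here $(N^2Tn)^{1/3}=O(NT)$, so it suffices to prove a bound of $\Omega(\min\{n,NT\})$. Put $t'=\max\{1,\min\{t,\lfloor m/N\rfloor\}\}$ and $q=\lfloor m/t'\rfloor$.

The seed has $n-1-qt'\ge7m$ neighbors. A uniformly random set of $q$ of them is chosen, and each is joined to the center of its own $t'$-node star. The baseline $\rho=1/t'$ is valid, and $T(G)\le1+t'\le T$.

Since $Nt'\le n$ and $qt'\ge m/2$, uniform samples meet
$$q\big(1-(1-t'/n)^N\big)\ge qNt'/(2n)\ge N/33$$
stars in expectation. An accurate algorithm must therefore discover at least $N/33-N/100\ge N/50$ stars in expectation.

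Each of its first $m$ queries discovers a new star with conditional probability at most $q/(6m)\le1/t'$. If it makes $X$ queries, the expected number of discovered stars is at most
$$\mathbb EX/t'+q\Pr[X>m]\le2\,\mathbb EX/t'.$$
Hence $\mathbb EX\ge Nt'/100=\Omega(\min\{n,NT\})$.

**Case 2: $k\ge k_0t$.** Now it suffices to prove a bound of $\Omega(Nk)$. Put
$$D=k^2/t,\qquad q=\lfloor m/t\rfloor,\qquad Q=\gamma Nk.$$
The definitions give $NkD\le m$, $D\ge k_0k$ and $Nt^2\le m/k_0^3$. In particular,
$$QD\le\gamma m,\qquad Q\le q/100,\qquad q\ge\sqrt m,\qquad qt=(1-o(1))m.$$

**The network.** Besides the seed, there are three fixed sets of identifiers.

- A set $U$ of neighbors of the seed, consisting of $m$ *hubs* and $m+3q$ *private nodes*.
- A set $W$, consisting of $m$ *decoys*, $q$ *singles* and $q$ *doubles*. Singles and doubles are called *targets*.
- A set of $2q(t-1)$ *leaves*, with $t-1$ attached to each target.

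Each private node has one neighbor in $W$. Each decoy and each single has one private neighbor, and each double has two. This uses at most $8m+1$ nodes, and any remaining nodes are pendant neighbors of the seed.

The roles and attachments just described form the *skeleton*, which is chosen uniformly at random. Given the skeleton, we add *hub edges* independently. A hub is joined to each decoy with probability $D/m$, and to each target with probability $k/m$. We regard the skeleton as part of the random network.

Here $L_2=W$ spans no edges. The baseline $\rho=1/t$ is valid, since every component has at most $t$ nodes and a bridge of weight $1$.

Let $Y$ be the total weight of the hub–target edges. Since $\mathbb E[1/(1+\mathrm{Bin}(m,D/m))]\le1/D$, we have $\mathbb EY\le2qk/D\le2m/k$. Thus $tY\le m$ except with probability $2/k_0$. In that event,
$$\sum_Cr(C)s(C)\le M+3qt+tY\le n+4m,$$
and so $T(G)\le1+2.5t\le T$. The networks with $tY\le m$ form our family.

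**What accuracy requires.** Suppose that an accurate algorithm makes at most $Q/10^4$ expected queries on each member of the family. Modify it as follows.

- If it would exceed $Q/2$ queries, or fails to produce outputs, it outputs $N$ copies of the seed.
- It queries every output in $W$, which adds at most $N\le Q/2$ queries.
- It skips queries to leaves. Their answers are already known, since a leaf is seen only when its target is queried.

The modified algorithm makes at most $Q$ queries. Averaged over the random network, it is $0.012$-accurate when $k_0$ is large.

Let $X_1$ and $X_2$ count the singles and the doubles, respectively, whose component contains an output. Every counted target has been queried. For uniform outputs, both counts have mean $q(1-(1-t/n)^N)\ge N/9$. Changing one output changes $X_1-\frac23X_2$ by at most $5/3$. Therefore
$$\mathbb E\big[X_1-\tfrac23X_2\big]\ge N/27-0.02N\ge N/60.\tag{1}$$
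We contradict (1) for each fixed value of the algorithm's random bits. So assume from now on that the algorithm is deterministic.

Let $\mathcal E$ be the event that the answers reveal at most $m/100$ hub edges, and that no hub is adjacent to more than $q/100$ doubles. Given the skeleton, a query exposes at most $3m$ new hub–$W$ pairs, each of which is an edge with probability at most $D/m$. So the expected number of revealed hub edges is at most $3QD\le3\gamma m$. Markov's inequality for the first condition, and a Chernoff bound with a union bound for the second, give
$$\Pr[\mathcal E^c]\le300\gamma+o(1).$$

**Claim A.1.** *Let $A_i$ be the event that the $i$-th query is to a target none of whose private neighbors was queried earlier. Then $\Pr[A_i\cap\mathcal E]\le4/k$.*

*Proof.* Take a network in $A_i\cap\mathcal E$. Let $x$ be the $i$-th query, and let $H$ be the set of hubs queried before it. Since $x$ has been seen, it has $j\ge1$ neighbors in $H$. Choose a decoy $y$ that has not been seen before this query. There are at least $m-m/100-Q\ge m/2$ choices.

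Exchange $x$ and $y$ in the skeleton and in all hub edges, except for the edges at hubs of $H$. The first $i-1$ answers are unchanged. The probability of the network is multiplied by
$$\left(\frac{(D/m)(1-k/m)}{(k/m)(1-D/m)}\right)^{j}\ge\frac Dk.$$
In the new network, $y$ is one of the $2q$ targets. The new network and $y$ determine the old network, since running the algorithm recovers $x$ and $H$. Summing over all choices gives
$$\frac m2\cdot\frac Dk\cdot\Pr[A_i\cap\mathcal E]\le2q.$$
The claim follows from $D=k^2/t$ and $qt\le m$. ∎

A hub is *clean for* a target $v$ if it is adjacent to $v$, is never queried, and is adjacent to no other queried node of $W$.

**Claim A.2.** *Let $B$ be the number of queried targets that have fewer than $0.8k$ clean hubs. Then $\mathbb E[B\mathbf 1_{\mathcal E}]=O(Q/k)$.*

*Proof.* Condition on the skeleton, and expose hub edges as the algorithm runs. Call a hub *untouched* if it has not been queried and has not appeared in the answer for a node of $W$. On $\mathcal E$, at least $0.98m$ hubs remain untouched throughout.

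Suppose a target $v$ is queried while at least $0.98m$ hubs are untouched. Its pairs with these hubs are unexposed. By Chebyshev's inequality, at least $0.9k$ of the pairs are edges, except with conditional probability $O(1/k)$. If so, reserve $\lceil0.9k\rceil\le k$ of the corresponding hubs for $v$. The sets reserved for different targets are disjoint.

A reserved hub can fail to be clean in two ways.

- It is queried. This happens at most $Q$ times in all, so at most $20Q/k$ targets lose more than $k/20$ hubs in this way.
- While unqueried, it is found adjacent to a later queried node of $W$. For each $v$ there are at most $kQ$ such tests. Each exposes a fresh pair, which is an edge with probability at most $D/m$. The number of losses is thus dominated by a binomial variable of mean at most $kQD/m\le\gamma k$. For $\gamma\le1/40$, Chebyshev's inequality shows that it exceeds $k/20$ with probability $O(1/k)$.

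Summing over at most $Q$ queried targets proves the claim. ∎

Call a single *ordinary* if it is counted by $X_1$, its private neighbor is queried, and it has at least $0.8k$ clean hubs. Let $X_1'$ be the number of ordinary singles.

**Claim A.3.** $\mathbb E[X_1'\mathbf 1_{\mathcal E}]\le\frac23\mathbb EX_2+o(N)$.

*Proof.* In a network in $\mathcal E$, choose an ordinary single $v$ and a hub $u$ that is clean for $v$. Next choose a double $v'$ not adjacent to $u$, together with an unqueried private neighbor $u'$ of $v'$. There are at least $2q-2q/100-Q\ge1.9q$ choices of $(v',u')$. In total, there are at least $1.52\,kq\,X_1'$ choices.

Move all neighbors of $u$ in $W\setminus\{v\}$ from $u$ to $u'$. Now $u$ is a private node, $u'$ is a hub, $v$ is a double and $v'$ is a single. The numbers of hub–decoy edges and hub–target edges are unchanged, so the new network has the same probability as the old one.

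Only the neighbor lists of $u$, $u'$ and the moved nodes have changed, and none of these nodes is queried. Hence the run and its outputs are unchanged.

In the new network, $v$ is counted by $X_2$, the node $u$ is its only unqueried private neighbor, and $u'v'$ is a hub–single edge. The new network, the node $v$ and this edge determine the old network and all the choices. Let $e$ be the number of hub–single edges, which has distribution $\mathrm{Bin}(mq,k/m)$. Then
$$1.52\,kq\;\mathbb E[X_1'\mathbf 1_{\mathcal E}]\le\mathbb E[X_2\,e]\le kq\,\mathbb EX_2+N\,\mathbb E|e-kq|\le kq\,\mathbb EX_2+N\sqrt{kq}.$$
Dividing by $1.52\,kq$ proves the claim. ∎

Every single that is counted by $X_1$ but is not ordinary is covered by Claim A.1 or Claim A.2. Together, the three claims give
$$\mathbb E\big[X_1-\tfrac23X_2\big]\le O(Q/k)+N\Pr[\mathcal E^c]+o(N)=O(\gamma N)+o(N).$$
For small $\gamma$ and large $n$, this contradicts (1). Some member of the family therefore requires more than $Q/10^4=\Omega(Nk)$ expected queries, which proves Theorem 2.1. ∎

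### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** At the start of a round, put $R=\kappa+\lambda a(C)$. The round returns *timeout* with probability $\kappa/R$. It returns *hit* with probability
$$\sum_b\frac{\lambda a(b)}R\min\Big\{1,\frac{r(b)}{\lambda a(b)}\Big\}=\frac{h_\lambda(C)}R.$$
Since $R$ never increases, the race ends almost surely.

Given the history, a round contributes $\kappa h_\lambda(C)/R$ to each side of the identity in (a). Summing over rounds proves (a).

The inequality in (b) follows from (a) and $h_\lambda\ge h^*_\lambda$. If $\lambda=1$, then $h_1(C)=r(C)$ at all times. So (a) reads $r(C)\Pr[\mathrm{timeout}]=\kappa(1-\Pr[\mathrm{timeout}])$, which gives the stated value.

For (c), a probe for the bridge $b$ is idle only if $a(b)=a^*(b)$. A round thus makes an idle probe with probability at most $\lambda a^*(C)/R$. It ends the race with probability at least $h^*_\lambda(C)/R$. Summing over rounds, and using that the race ends exactly once, proves (c). ∎

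**Proof of Lemma 3.2.** By Lemma 3.1(b), each race in phase $j$ has timeout-to-hit odds $\kappa_j/r(C)$, whatever the history. The phase is therefore a gambler's ruin walk from $0$ to $\pm2^j$. Put
$$x_j=\Big(\frac{\kappa_j}{r(C)}\Big)^{2^j}=\frac18\Big(\frac{\rho|C|}{r(C)}\Big)^{2^j}.$$
The phase returns *true* with probability $x_j/(1+x_j)$. It passes to the next phase with probability $1/(8(1+x_j))$. Since $x_{j+1}=8x_j^2$, we have
$$x_j=\frac{x_j}{1+x_j}+\frac{x_{j+1}}{8(1+x_j)}.$$
By induction on $j$,
$$x_0=\Pr[\text{true is returned before phase }j]+x_j\Pr[\text{phase }j\text{ is reached}].$$
So the probability of *true* is at most $x_0=\rho|C|/(8r(C))$. Phase $j$ is reached with probability at most $8^{-j}$. If $rs(C)\ge\rho$, then $x_j\le1/8$, so the last term tends to zero and equality holds.

Finally, a walk with odds $e^{2\phi}$ takes $H\tanh(H\phi)/\tanh\phi\le H^2$ expected steps to go from $0$ to $\pm H$, by Wald's identity. For $\phi=0$ it takes exactly $H^2$. The expected number of races is thus at most $\sum_j8^{-j}4^j=2$. ∎

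**Proof of Theorem 3.3.** Condition on $S$ and the past. Step 1 outputs each core node with probability $\theta/Z$.

Fix a component $C$. Step 2 chooses each bridge $b$ into $C$ with probability $r(b)/Z$, and it activates no scouts. Hence the distribution of the race in Step 3 does not depend on which bridge into $C$ was chosen.

Let $f$ be the probability that Invert$(C)$ returns *true*. It does not depend on the history, by the proof of Lemma 3.2. The probability of entering $C$ and accepting is
$$\sum_b\frac{r(b)}Z\,\mathbb E\Big[\mathbf 1_{\rm timeout}\Big(\frac{h_{1/D}(b)}{2r(b)}+\frac f{2k}\Big)\Big]
=\frac1{2Z}\Big(\kappa\Pr[\mathrm{hit}]+\frac{r(C)f}k\Pr[\mathrm{timeout}]\Big),$$
where the equality is Lemma 3.1(a). By Lemma 3.2, $r(C)f/k\le\kappa$, with equality if $rs(C)\ge\rho$. The probability above is therefore at most
$$\frac{\kappa}{2Z}=\frac{\theta|C|}Z,$$
with equality under the same condition. Step 5 divides it evenly among the nodes of $C$. This proves the statement about a single trial.

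Now sum over the trials that produce the next sample. Every node of $\Gamma$ is output with the same probability $\pi$, and every other node with probability at most $\pi$. Since these probabilities add up to one, $1/n\le\pi\le1/|\Gamma|$.

Only nodes outside $\Gamma$ can have probability below $1/n$. The distance from uniform is thus at most $(n-|\Gamma|)/n=\varepsilon$. If $\varepsilon=0$, each sample is uniform given all the earlier ones, so the samples are independent. ∎

**Proof of Lemma 3.5.** For a bridge $b=(u,v)$ into $C$, let $\sigma_b\sim\mathrm{Bin}(d^+(u),1/D)$ be the number of scouts adjacent to $u$. Define
$$\mu_b=\max\{1,d^+(u)/D\},\qquad Y_b=\frac{\max\{1,\sigma_b\}}{\mu_b},\qquad g(b)=\frac{d^-(u)}{D\mu_b}.$$
Then $g(b)\le r(b)$ and $a^*(b)/D=g(b)/Y_b$. It follows that $h^*_{1/D}(b)\ge g(b)/(1+Y_b)$.

The numbers $p_b=g(b)/g(C)$ are deterministic and sum to one. By Jensen's inequality,
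$$\Phi_C\le\frac{\sum_bp_b/Y_b}{\sum_bp_b/(1+Y_b)}\le\Big(\sum_b\frac{p_b}{Y_b}\Big)\Big(\sum_bp_b(1+Y_b)\Big).$$

We have $\mathbb EY_b^2\le(1+\mu_b+\mu_b^2)/\mu_b^2\le3$. We also have $\mathbb EY_b^{-2}\le6$. This is immediate if $\mu_b=1$. Otherwise it follows from
$$\frac1{\max\{1,\sigma_b\}^2}\le\frac6{(\sigma_b+1)(\sigma_b+2)}$$
and the binomial bound
$$\mathbb E\frac1{(\sigma_b+1)(\sigma_b+2)}\le\frac{D^2}{(d^+(u)+1)(d^+(u)+2)}\le\frac1{\mu_b^2}.$$
Applying the Cauchy–Schwarz inequality to each pair of bridges gives $\mathbb E\Phi_C\le\sqrt6\,(1+\sqrt3)<7$. ∎
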